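# The Complexity of Bisimulation on the History MDP of a POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *stochastic bisimulation* on the history MDP of a partially observable Markov decision process (POMDP). Simão, Suilen, and Jansen (2023) base safe policy improvement for POMDPs on the assumption that this relation has finitely many classes. We ask whether the relation and its quotient can be computed from the model. Bisimulations that match observations reduce to linear algebra, but this one sees only rewards and transition probabilities between classes. We prove that bisimilarity of two histories is decidable and Ackermann-complete, so it has no primitive recursive algorithm. Deciding whether the quotient is finite is easier: it is 2-EXPTIME-complete. A finite quotient has representatives of at most exponential length and at most doubly exponentially many classes, and both orders of growth occur. Moreover, the class of a history can then be tracked by a finite memory that depends only on which probabilities are nonzero. All lower bounds hold with one action and two observations.

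## 1 Introduction

Safe policy improvement (SPI) uses a fixed dataset to compute a policy that, with high probability, is not much worse than the policy that produced the data. Its standard guarantees concern finite Markov decision processes (MDPs). Under partial observability, the states of the relevant MDP are histories, of which there are infinitely many.

Simão, Suilen, and Jansen (2023) close this gap with the stochastic bisimulation of Givan, Dean, and Greig (2003). They assume that every history is bisimilar to one of length at most $k$. The quotient is then a *finite-history MDP*, whose states they identify with the memory of a *finite-state controller* (FSC).

This relation suits control because it ignores observations that have no bearing on rewards. For instance, a finite MDP observed together with independent, irrelevant hidden Markov noise has a finite quotient, even if the noise generates infinitely many beliefs. However, the relation is defined on an infinite tree and comes with no algorithm. We therefore ask: *given the POMDP, can we tell which histories are bisimilar, and can we construct the quotient?*

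**Our approach.** We first show that bisimilarity is described by a finite union of linear subspaces, which makes it decidable. The unions arise because successors of two histories can be matched in several ways. This freedom is enough to simulate counter machines with resets, so the problem is Ackermann-complete.

Next, we prove that when the quotient is finite, certain segments of a history can be deleted without changing its class. These segments can be found without knowing the numerical probabilities. This yields a controller, a bound on $k$, and a doubly exponential test for finiteness. Finally, we prove a matching hardness result for that test.

**Consequences for controllers.** The classes cannot in general serve as memory nodes, because a class and a new observation need not determine the next class. That a finite quotient yields an optimal FSC thus requires an argument, which our construction supplies.

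## 2 Background

We write $\Delta(X)$ for the distributions on a finite set $X$, $[l:m]$ for $\{l,\dots,m\}$, and $\mathbf 1$ for the all-ones column vector. The *support* of a nonnegative matrix is the Boolean matrix of its nonzero entries. A support $e$ is *idempotent* if $e^2=e$ under Boolean multiplication.

### 2.1 POMDPs, History MDPs, and FSCs

Let $\langle S,A,T,R,\gamma,Z,O\rangle$ be a finite POMDP with initial belief $b_0$, written as a row vector. Put $n=|S|$ and $\Sigma=A\times Z$. Let $r_a$ be the column vector $R(\cdot,a)$, and define

$$M_{az}(s,s')=T(s'\mid s,a)\,O(z\mid s',a).$$

For $w\in\Sigma^*$, let $M_w$ be the corresponding product and let $x_w=b_0M_w$. The support of $w$ is that of $M_w$. A *history* is a word $h$ with $x_h\ne0$. We omit the initial observation, which can be modeled by one extra step.

**Definition 1 (History MDP).** The history MDP has the histories as states, and

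$$R_{\mathcal H}(h,a)=\frac{x_hr_a}{x_h\mathbf 1},\qquad T_{\mathcal H}(haz\mid h,a)=\frac{x_hM_{az}\mathbf 1}{x_h\mathbf 1}.$$

The same formulas define an MDP on all nonzero nonnegative row vectors $x$, with successors $xM_{az}$.

A *memory* is a deterministic finite automaton over $\Sigma$, with nodes $\mathcal N$ and update $\eta$. We write $\eta^*(h)$ for the node reached by $h$. An FSC is a memory together with a map from nodes to distributions over actions.

### 2.2 Stochastic Bisimulation

**Definition 2 (Bisimilarity; Givan, Dean, and Greig 2003).** An equivalence relation on the states of an MDP is a *bisimulation* if, under every action, related states have the same reward and the same probability of entering each class. *Bisimilarity*, written $\sim$, is the largest bisimulation.

This is the notion that Simão, Suilen, and Jansen invoke. Their displayed condition compares individual successors. It has to be read with classes, as above, since otherwise it relates no two distinct histories.

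Let $\sim_0$ relate all states. Let $\sim_{j+1}$ relate states that, under every action, have equal rewards and equal probabilities of entering each $\sim_j$-class. These relations decrease with $j$. Since every state has finitely many successors, their intersection is $\sim$. By induction, $h\sim_jh'$ if and only if $x_h\sim_jx_{h'}$.

**Assumption 1 (Simão, Suilen, and Jansen 2023).** For some $k$, every history is bisimilar to a history of length at most $k$.

Equivalently, the history MDP has finitely many bisimilarity classes.

## 3 Bisimulation for History MDPs

**Formal problem statement.** We are given a POMDP with rational entries in binary. The *bisimilarity problem* asks whether two given histories are bisimilar. The *finiteness problem* asks whether Assumption 1 holds.

The class Ackermann contains the problems solvable in time $\mathrm{Ack}(p(N))$, where $N$ is the input size and $p$ is primitive recursive. Completeness for it refers to primitive recursive reductions (Schmitz 2016). Completeness for 2-EXPTIME refers to polynomial-time reductions.

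### 3.1 Comparing Two Histories

**Theorem 1 (Bisimilarity of histories).** *The bisimilarity problem is Ackermann-complete. Hardness holds with one action, two observations, and rewards in $\{0,1\}$.*

Once we fix which successors are matched, the conditions on two vectors $x,y$ become linear in the matrix $x^\top y$. The relations $\sim_j$ thus give a descending chain of finite unions of subspaces, which must stabilize. For hardness, we store counters in the belief and use the choice of matching to express "the counter is zero, or the computation continues". Appendix A contains the proof.

### 3.2 From a Finite Quotient to a Controller

The next result allows arbitrary real probabilities and rewards.

**Theorem 2 (Memory from supports).** *There is a bound $L=2^{O(n^4)}$ with the following property. Every POMDP with $n$ states has a memory whose nodes are the words of length less than $L$, and whose update depends only on the supports of the matrices $M_{az}$, such that Assumption 1 implies*

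$$h\sim\eta^*(h)\qquad\text{for every history }h.$$

The memory records the history until its length reaches $L$. It then finds a long sequence of consecutive segments with the same idempotent support and deletes the middle one. Appendix B shows that this preserves the class.

**Corollary 1 (Optimal controllers).** *If Assumption 1 holds, then it holds with $k<L$, there are at most $(|\Sigma|+1)^L$ classes, and some deterministic FSC on the memory of Theorem 2 is optimal. Moreover, one finite memory, depending only on $n$, $A$, and $Z$, determines the class in every such POMDP.*

*Proof.* Every class contains a node, which gives both bounds. An optimal deterministic policy of the finite quotient lifts to an optimal policy of the history MDP (Givan, Dean, and Greig 2003). We assign to each node the action of its class. For the last claim, take the product of the memories for all support patterns, of which there are at most $2^{n^2|\Sigma|}$. ∎

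### 3.3 Deciding Whether the Quotient Is Finite

**Theorem 3 (Finiteness of the quotient).** *The finiteness problem is 2-EXPTIME-complete. Hardness holds with one action, two observations, and rewards in $\{0,1\}$. A finite quotient can be constructed in doubly exponential time.*

The algorithm runs partition refinement on the nodes of Theorem 2. It rejects as soon as two histories with the same node are separated, and so avoids the long chains behind Theorem 1. For hardness, we hide an exponential-space computation in the belief. Its data remain visible to bisimulation only while a hidden clock is operated correctly.

The same construction shows that neither bound in Corollary 1 can be lowered by a level of exponentiation.

**Theorem 4 (Size of the quotient).** *For every $m\ge1$, some POMDP with $O(m^2)$ states, one action, and two observations satisfies Assumption 1, has at least $2^{2^m}$ classes, and requires $k\ge2^m$.*

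Appendix C proves both theorems.

## 4 Analysis

**Classes are not memory nodes.** Consider one action and fair binary observations $z_1,z_2,\dots$. The reward is zero until $z_3$ is observed, and $z_1\oplus z_3$ afterwards. The histories $00$ and $10$ are bisimilar and end in the same observation, but $000$ and $100$ are not bisimilar. Numbering the classes therefore does not define a memory update. Corollary 1 supplies the step needed for Theorem 1 of Simão, Suilen, and Jansen.

**The memory can be chosen before the probabilities are known.** An offline learner cannot compute the classes of an unknown model. By Corollary 1, knowing the number of hidden states suffices to choose a memory on which an optimal policy exists. This concerns representation only, and we claim no new sample bound for SPI.

**Differences can appear extremely late.** No primitive recursive function of the input size bounds the least $j$ for which $\sim_j$ separates two non-bisimilar histories. Otherwise, unfolding the history MDP to that depth would contradict Theorem 1.

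**Exact bisimulation metrics inherit the hardness.** Simão, Suilen, and Jansen propose relaxing their assumption with bisimulation metrics. These vanish exactly on bisimilar pairs (Ferns, Panangaden, and Precup 2005). Deciding whether two histories have distance zero is therefore Ackermann-complete.

## 5 Related Work

Castro, Panangaden, and Precup (2009) introduced bisimulations on POMDP beliefs. Jansen, Nielson, and Zhang (2012) and Hermanns, Krčál, and Křetínský (2014) compute bisimulations on distributions through linear equations. When successors are matched observation by observation, equivalence is decidable in polynomial time, as for probabilistic automata (Tzeng 1992). Theorem 1 excludes such algorithms when successors are matched by class. Matching histories by class is also used to discard distractors in representation learning (Freed et al. 2026).

For the observation-matching relation, finiteness is a determinizability question for weighted automata. Determinizability is decidable through the *linear hull* (Bell and Smertnig 2023), which is computable in doubly exponential time (Benalioua, Lhote, and Reynier 2024). It was recently placed in PSPACE (Guttenberg et al. 2026). Theorem 3 shows that Assumption 1 is strictly harder. Combined with our Lemma 1, the linear hull offers another route to a finite memory, but one that depends on the numerical probabilities.

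Several of our tools come from earlier work. Benedikt et al. (2017) used descending algebraic chains and reset counters to prove Ackermann-completeness for polynomial automata, and Theorem 1 follows that plan. Our disjunction is the forcing technique of Jančar and Srba (2008), in the probabilistic form of Chen, van Breugel, and Worrell (2012). Jecker, Mazowiecki, and Purser (2024) determinize polynomially ambiguous automata by storing a word and deleting segments. Lemma 5 is a known fact (Reutenauer 1980), which we prove by an exterior-algebra argument like that of Bumpus et al. (2020).

## 6 Conclusions

We determined the complexity of bisimilarity on history MDPs and of the finiteness assumption used for SPI. A finite quotient always admits an optimal controller whose memory depends only on supports, but the quotient can be doubly exponential. The worst-case value of $\log k$ lies between $\Omega(\sqrt n)$ and $O(n^4)$, and its exact order remains open.

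## References

- Bell, J. P.; Smertnig, D. 2023. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. *LICS*.
- Benalioua, Y. I.; Lhote, N.; Reynier, P.-A. 2024. Minimizing cost register automata over a field. *MFCS*.
- Benedikt, M.; Duff, T.; Sharad, A.; Worrell, J. 2017. Polynomial automata: Zeroness and applications. *LICS*.
- Bumpus, G.; Haase, C.; Kiefer, S.; Stoienescu, P.-I.; Tanner, J. 2020. On the size of finite rational matrix semigroups. *ICALP*.
- Castro, P. S.; Panangaden, P.; Precup, D. 2009. Equivalence relations in fully and partially observable Markov decision processes. *IJCAI*.
- Chandra, A. K.; Kozen, D. C.; Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28.
- Chen, D.; van Breugel, F.; Worrell, J. 2012. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*.
- Ferns, N.; Panangaden, P.; Precup, D. 2005. Metrics for Markov decision processes with infinite state spaces. *UAI*.
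- Figueira, D.; Figueira, S.; Schmitz, S.; Schnoebelen, P. 2011. Ackermannian and primitive-recursive bounds with Dickson's lemma. *LICS*.
- Freed, B.; Singh, V.; Zadok, D.; Calandra, R.; Schneider, J.; Choset, H. 2026. Distractor-robust reinforcement learning via variational bisimulation. arXiv:2611.34641.
- Givan, R.; Dean, T.; Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artif. Intell.* 147.
- Guttenberg, R.; Lhote, N.; Shirmohammadi, M.; Worrell, J. 2026. Deciding determinizability and unambiguizability of ℚ-weighted automata in polynomial space. arXiv:2612.22120.
- Hermanns, H.; Krčál, J.; Křetínský, J. 2014. Probabilistic bisimulation: Naturally on distributions. *CONCUR*.
- Jančar, P.; Srba, J. 2008. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55.
- Jansen, D. N.; Nielson, F.; Zhang, L. 2012. Belief bisimulation for hidden Markov models. *NFM*.
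- Jecker, I. 2021. A Ramsey theorem for finite monoids. *STACS*.
- Jecker, I.; Mazowiecki, F.; Purser, D. 2024. Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. *LICS*.
- Reutenauer, C. 1980. An Ogden-like iteration lemma for rational power series. *Acta Inform.* 13.
- Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8.
- Schnoebelen, P. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*.
- Simão, T. D.; Suilen, M.; Jansen, N. 2023. Safe policy improvement for POMDPs via finite-state controllers. *AAAI*.
- Tzeng, W.-G. 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21.

## A Proof of Theorem 1

### A.1 The Upper Bound

For $W\subseteq\mathbb R^{n\times n}$, let $\Phi(W)$ be the set of matrices $t$ with the following property. For every action $a$, there are labelings $\alpha,\beta\colon Z\to[1:|Z|]$ such that

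1. $r_a^\top t\mathbf 1=\mathbf 1^\top t\,r_a$;
2. $\sum_{\alpha(z)=c}(M_{az}\mathbf 1)^\top t\mathbf 1=\sum_{\beta(z)=c}\mathbf 1^\top tM_{az}\mathbf 1$ for every label $c$;
3. $M_{az}^\top tM_{az'}\in W$ whenever $\alpha(z)=\beta(z')$.

Put $W_0=\mathbb R^{n\times n}$ and $W_{j+1}=\Phi(W_j)$. Since $\Phi$ is monotone, these sets decrease. Each is a nonempty finite union of rational subspaces, because such unions are closed under finite unions, finite intersections, and rational linear preimages.

**Lemma 1.** *For nonzero $x,y\ge0$, we have $x\sim_jy$ if and only if $x^\top y\in W_j$.*

*Proof.* We use induction, the case $j=0$ being trivial. For $t=x^\top y$, condition 1 says that the rewards agree. Condition 2 says that each label has the same probability from $x$ and from $y$. By induction, condition 3 says that $xM_{az}\sim_jyM_{az'}$ whenever both vectors are nonzero and their labels agree.

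If $x\sim_{j+1}y$, their successors under $a$ occupy the same $\sim_j$-classes, of which there are at most $|Z|$. Label the nonzero successors by their classes and the others arbitrarily. All three conditions then hold.

Conversely, suppose the conditions hold. A label of positive probability has nonzero successors on both sides, and all of them lie in one class. Summing condition 2 over the labels of each class gives $x\sim_{j+1}y$. ∎

The algorithm computes the sets $W_j$ until $W_{j+1}=W_j$, and then tests whether $x_h^\top x_{h'}\in W_j$.

Represent $W_j$ by its list of maximal subspaces. Let $v_j\in\mathbb N^{n^2+1}$ count them by dimension, starting with the largest dimension. We claim that $W_{j+1}\subsetneq W_j$ implies that $v_{j+1}$ is lexicographically smaller than $v_j$.

Let $i$ be the largest dimension in which the lists differ, and let $V$ be a maximal subspace of $W_{j+1}$ of dimension $i$. A real subspace covered by finitely many subspaces lies in one of them, so $V$ lies in a maximal subspace $V'$ of $W_j$. If $\dim V'>i$, then $V'$ is on both lists, contradicting the maximality of $V$. Hence $V=V'$. In dimension $i$, the new list is therefore a proper subset of the old one, which proves the claim.

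One application of $\Phi$ takes time at most exponential in a polynomial of the input size $N$ and the current description size. The entries of $v_j$ are thus at most $G(N+j)$ for a fixed primitive recursive $G$.

We now use the following bound (Figueira et al. 2011; Schmitz 2016). Suppose a sequence in $\mathbb N^d$ has this growth bound, and no term is componentwise at most a later term. Then its length is at most $\mathrm{Ack}(p(N+d))$, for a primitive recursive $p$ depending only on $G$. A lexicographically decreasing sequence satisfies the hypothesis, so the problem is in Ackermann.

### A.2 Programs Inside a POMDP

Both hardness proofs use the following construction. A *program* has finite data sets $D_1,D_2$, initial distributions $\mu_0\in\Delta(D_1)$ and $\nu_0\in\Delta(D_2)$, and finitely many *lines*, which may refer to each other cyclically. A *position* $(\ell,\mu,\nu)$ consists of a line and distributions on $D_1$ and $D_2$.

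The *true* positions form the largest set $\mathcal T$ whose members satisfy the clauses below. Here $F\subseteq D_2$, $F_0,F_1\subseteq D_1$, and $K_i$ is a stochastic matrix on $D_i$.

| Line $\ell$ | Clause for $(\ell,\mu,\nu)$ |
|---|---|
| $\mathsf{zero}(F)$ | $\nu(F)=0$ |
| $(K_1,K_2);\ell_1$ | $(\ell_1,\mu K_1,\nu K_2)\in\mathcal T$ |
| $\ell_1\wedge\ell_2$ | $(\ell_1,\mu,\nu)\in\mathcal T$ and $(\ell_2,\mu,\nu)\in\mathcal T$ |
| $\ell_1\vee\ell_2$ | $(\ell_1,\mu,\nu)\in\mathcal T$ or $(\ell_2,\mu,\nu)\in\mathcal T$ |
| $\mathsf{cmp}(F_0,F_1;\ell_1)$ | $\mu(F_0)=\mu(F_1)$ or $(\ell_1,\mu_0,\nu)\in\mathcal T$ |

Equivalently, the true positions are those won by Prover in a game where Refuter resolves conjunctions, Prover resolves disjunctions, and Prover wins infinite plays. We write $\mathsf{false}$ for $\mathsf{zero}(D_2)$. An empty conjunction is a line that loops to itself.

We translate a program into a POMDP with one action and $Z=\{0,1\}$. A hidden state consists of a control state and data $(d_1,d_2)\in D_1\times D_2$. We describe observations as emitted on transitions. Storing the last observation in the hidden state gives the form of Section 2 without changing the history MDP.

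Unless stated otherwise, the reward is zero, the data are unchanged, and the observation $z$ is an independent fair bit. There are two kinds of auxiliary control states:

- $[p]_i$ has reward $i\in\{0,1\}$ and moves to $p$.
- $\langle p_0,p_1\rangle$ moves to $[p_z]_z$ on observation $z$.

Each line $\ell$ has two control states $\ell^0,\ell^1$, which behave as follows.

- For $\mathsf{zero}(F)$, the state $\ell^i$ is absorbing. Its reward is $i$ if $d_2\in F$, and zero otherwise.
- For $(K_1,K_2);\ell_1$, it moves to $\ell_1^i$ and updates the two data components independently by $K_1$ and $K_2$.
- For $\ell_1\wedge\ell_2$, it moves to $\langle\ell_1^i,\ell_2^i\rangle$.
- For $\ell_1\vee\ell_2$, it moves to $\langle\ell_1^z,\ell_2^{z\oplus i}\rangle$ on observation $z$.
- For $\mathsf{cmp}(F_0,F_1;\ell_1)$, it emits $z=1$ if $d_1\in F_i$ and $z=0$ otherwise. It then moves to $\ell_1^z$ and redraws $d_1$ from $\mu_0$.

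The number of control states is linear in the number of lines. The history determines the control state, and the two data components stay independent given the history. We can thus write beliefs as $(p,\mu,\nu)$.

**Lemma 2.** *A position $(\ell,\mu,\nu)$ is true if and only if $(\ell^0,\mu,\nu)\sim(\ell^1,\mu,\nu)$.*

*Proof.* Let $\mathcal T_j$ contain the positions whose two beliefs are related by $\sim_j$. We omit distributions that do not change. We have $[p]_i\sim_{j+1}[p']_{i'}$ exactly when $i=i'$ and $p\sim_jp'$. Therefore

$$\langle p_0,p_1\rangle\sim_{j+2}\langle p_0',p_1'\rangle\iff p_0\sim_jp_0'\text{ and }p_1\sim_jp_1'.$$

It follows that a conjunction is in $\mathcal T_{j+3}$ exactly when both conjuncts are in $\mathcal T_j$.

For a disjunction, each side has two equally likely successors, so there are two possible matchings. Matching equal observations succeeds exactly when $\ell_2^0\sim_j\ell_2^1$. Matching opposite observations succeeds exactly when $\ell_1^0\sim_j\ell_1^1$. The disjunction is thus in $\mathcal T_{j+3}$ exactly when some disjunct is in $\mathcal T_j$.

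For a comparison, side $i$ enters $(\ell_1^1,\mu_0,\nu)$ with probability $\mu(F_i)$, and $(\ell_1^0,\mu_0,\nu)$ otherwise. The distributions over $\sim_j$-classes agree exactly when these probabilities agree or the two successors are related. So the comparison is in $\mathcal T_{j+1}$ exactly when its clause holds for $\mathcal T_j$. The same statement is immediate for updates and for $\mathsf{zero}$.

By induction, $\mathcal T\subseteq\mathcal T_j$ for every $j$. Conversely, the sets $\mathcal T_j$ decrease, so their intersection satisfies the clauses and is contained in $\mathcal T$. ∎

### A.3 The Lower Bound

A *reset counter machine* has finitely many control states and $d$ counters, initially zero. Each transition increments, decrements, or resets one counter. Decrements are blocked at zero. Reachability of a given control state is Ackermann-hard (Schnoebelen 2010; Schmitz 2016).

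Let $D_2$ be a singleton and let $D_1=[1:d]\times\{+,-\}\times\{0,1\}$. Let $\mu_0$ be uniform on the triples whose last bit is 1. The counter operations become the following stochastic updates.

- Incrementing counter $i$ clears the bit of $(i,+,1)$ with probability $1/2$.
- Decrementing it clears the bit of $(i,-,1)$ with probability $1/2$.
- Resetting it sets the bits of $(i,+,\cdot)$ and $(i,-,\cdot)$ to 1.

If counter $i$ has value $c$, then $\mu(i,-,1)=2^c\mu(i,+,1)$. Hence the line

$$\mathsf{empty}_i=\mathsf{cmp}(\{(i,+,1)\},\{(i,-,1)\};\mathsf{false})$$

is true exactly when $c=0$.

The line for the target state is $\mathsf{false}$. The line for any other state is a conjunction over its outgoing transitions. An increment or reset leading to state $q$ contributes $(\text{update};q)$. A decrement of counter $i$ contributes $\mathsf{empty}_i\vee(\text{update};q)$.

If a legal run reaches the target, Refuter wins by following it, because every $\mathsf{empty}_i$ offered along the way is false. Otherwise, Prover wins by choosing $\mathsf{empty}_i$ exactly when the decrement is illegal. So the initial line $\ell$ is true at $(\mu_0,\nu_0)$ exactly when the target is unreachable.

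Add an initial control state that moves to $\ell^z$ on observation $z$. By Lemma 2, the two histories of length one are bisimilar exactly when the target is unreachable. Ackermann is closed under complement, so Theorem 1 follows. ∎

## B Proof of Theorem 2

Call a square matrix $P$ *stable* if $\operatorname{rank}P=\operatorname{rank}P^2$. Zero is then at most a simple root of its minimal polynomial. Consequently, every positive power of $P$ is a linear combination of arbitrarily high powers.

**Lemma 3.** *Let $P,Q\ge0$ have the same idempotent support $e$, with $P$ stable. Let $y\ge0$ be a row vector and $g\ge0$ a column vector with $yPg>0$. Let $f$ be a real column vector that vanishes wherever $g$ does. Suppose that*

$$\varphi(U)=\frac{yUf}{yUg}$$

*takes finitely many values on the products $U$ of copies of $P$ and $Q$ that begin and end with $P$. Then $\varphi(PQP)=\varphi(P)$.*

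*Proof.* All these products have support $e$, so the denominators are positive.

*Step 1: spectral structure.* Restrict the matrices to the states that lie on an $e$-path from the support of $y$ to that of $g$. This changes no numerator or denominator. Since $e$ is transitive, we can order these states so that $P$ and $Q$ are block triangular, with each diagonal block either strictly positive or a single zero. Some block is positive, because $yP^jg>0$ for all $j\ge1$.

By Perron's theorem, the restricted $P$ has an eigenvalue $\rho>0$ that exceeds the modulus of every other eigenvalue. By transitivity, a block of spectral radius $\rho$ can be entered from the support of $y$ in one step, and left to the support of $g$ in one step. Counting the paths that otherwise stay in this block gives

$$yP^jg=\Omega(\rho^j),\qquad yP^jQP^jg=\Omega(\rho^{2j}).\tag{1}$$

*Step 2: exponents do not matter.* There are polynomials $p_f,p_g$ with

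$$yP^jf=\rho^j(p_f(j)+o(1)),\qquad yP^jg=\rho^j(p_g(j)+o(1)).$$

By (1), $p_g\neq0$. So $\varphi(P^j)$ has a finite or infinite limit. It takes finitely many values, and hence eventually equals a constant $c$. Thus $yP^j(f-cg)=0$ for large $j$. Stability of the original matrix $P$ extends this to all $j\ge1$.

Whenever $U_1PU_2$ is an admissible product, the same argument applies to $yU_1$, $U_2f$, and $U_2g$, with Step 1 repeated for these vectors. We may therefore change any positive exponent of $P$ in a product. For every $m\ge0$, there is thus a value $c_m$ of $\varphi$ with

$$yP^{j_0}QP^{j_1}\cdots QP^{j_m}(f-c_mg)=0\quad\text{for all }j_0,\dots,j_m\ge1.\tag{2}$$

It remains to show that $c_0=c_1$.

*Step 3: removing $Q$.* Work with the restriction for $y$ and $g$. Let $E$ be the spectral projection of $P$ onto its generalized eigenspace for $\rho$. Since $\rho\ne0$, $E$ is a polynomial in $P$ without constant term. Equation (2) is linear in each power of $P$, so

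$$yP^jE(QE)^mP^j(f-c_mg)=0\quad\text{for all }m\ge0,\ j\ge1.\tag{3}$$

The matrix $E$ is block triangular. Each diagonal block $E_i$ is either zero or a strictly positive projection of rank one. In the latter case, $E_iQ_iE_i=\lambda_iE_i$ with $\lambda_i>0$. Hence $H=EQE+I-E$ has only positive eigenvalues, and $E(QE)^m=EH^m$.

Choose $c$ with $c_m=c$ for infinitely many $m$. For fixed $j$, the function

$$m\longmapsto yP^jEH^mP^j(f-cg)$$

has the form $\sum_\lambda p_\lambda(m)\lambda^m$ for all $m\ge0$, with positive bases $\lambda$ and polynomials $p_\lambda$. By (3), it has infinitely many zeros. It is therefore identically zero, since otherwise its dominant term would make it eventually nonzero. Comparing with (3) gives

$$(c-c_m)\;yP^jE(QE)^mP^jg=0.$$

We have $P^jE=O(j^n\rho^j)$ and $P^j(I-E)=O(\theta^j)$ for some $\theta<\rho$. For $m\in\{0,1\}$, the second factor thus equals $yP^jQ^mP^jg+o(\rho^{2j})$. By (1), it is positive for large $j$. Hence $c_0=c=c_1$. ∎

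Let $\equiv$ be the smallest equivalence relation on $\Sigma^*$ that is compatible with concatenation and satisfies

$$vwv\equiv v\tag{4}$$

whenever $v,w$ have the same idempotent support and $M_v$ is stable. For such $v$, also $v^2\equiv v^4\equiv v$. Equivalent words have equal supports, so either both are histories or neither is.

**Lemma 4.** *Under Assumption 1, histories related by $\equiv$ are bisimilar.*

*Proof.* We show by induction that $\equiv$ implies $\sim_j$. The case $j=0$ is trivial. For the step, it suffices to treat one application of (4), to histories $uvu'$ and $uvwvu'$.

Let $t$ range over the concatenations of $v$ and $w$ that begin and end with $v$. All words $utu'$ are equivalent. Fix an action $a$ and a $\sim_j$-class $C$. For each $z$, all words $utu'az$ are equivalent too. By induction, the set

$$Z_C=\{z: utu'az\text{ is a history in }C\}$$

does not depend on $t$.

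Put $P=M_v$, $Q=M_w$, $y=x_u$, and $g=M_{u'}\mathbf 1$. The reward of $utu'$ under $a$, and its probability of entering $C$, equal $\varphi(M_t)$ for the respective choices

$$f=M_{u'}r_a,\qquad f=M_{u'}\sum_{z\in Z_C}M_{az}\mathbf 1.$$

Both vectors vanish wherever $g$ does. Both quantities are constant on bisimilarity classes, so they take finitely many values. Lemma 3 shows that they agree for $t=v$ and $t=vwv$. Hence $uvu'\sim_{j+1}uvwvu'$. ∎

**Lemma 5.** *Every sequence of $J=(2^n+1)^{n-1}$ real $n\times n$ matrices has a nonempty consecutive subsequence with a stable product.*

*Proof.* Suppose not, and put $D=2^n+1$. We show that every product of $D^i$ consecutive matrices has rank at most $n-1-i$, for $0\le i\le n-1$. This holds for $i=0$ because invertible matrices are stable.

For the step, let $P_1,\dots,P_D$ be consecutive products of rank at most $r\ge1$, and suppose that $P_1\cdots P_D$ has rank $r$. Each exterior power $\bigwedge^rP_k$ then has rank one. Write it as a column times a row, $\alpha_k\beta_k$. The full product has nonzero exterior power, so $\beta_k\alpha_{k+1}\ne0$.

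For $k\le l$, the product $P_k\cdots P_l$ has rank $r$ and is not stable, so $\beta_l\alpha_k=0$. The matrix $(\beta_l\alpha_{k+1})_{l,k\in[1:D-1]}$ is thus triangular with nonzero diagonal. This gives $2^n$ independent vectors in dimension $\binom nr<2^n$, which is impossible.

At $i=n-1$, we obtain a zero product. It is stable, a contradiction. ∎

**Constructing the memory.** Suppose $v_1,\dots,v_{2J+1}$ have the same idempotent support $e$. By Lemma 5, some consecutive words among the first $J$ concatenate to a word $s$ with $M_s$ stable. The last $J$ similarly contain such a word $t$. If $w$ is empty or has support $e$, then (4) gives

$$swt\equiv sw(tst)=s(wt)s\,t\equiv st.$$

The part between $s$ and $t$ has this form both before and after deleting $v_{J+1}$. That deletion therefore preserves $\equiv$. Performing it does not require knowing $s$ or $t$.

By Jecker (2021, Theorems 1 and 2), every sequence of $(K2^{4n^2})^{(n^2+n+2)/2}$ Boolean $n\times n$ matrices contains $K$ consecutive nonempty segments with the same idempotent product. Let $L$ be this number for $K=2J+1$. Then $L=2^{O(n^4)}$.

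The nodes are the words of length less than $L$, and the initial node is the empty word. The update appends a letter. If the length reaches $L$, it takes the first such factorization, in some fixed order, and deletes the middle segment. This uses only supports. By induction, $\eta^*(h)\equiv h$, and Lemma 4 completes the proof. ∎

## C Proofs of Theorems 3 and 4

### C.1 The Algorithm

Construct the memory of Theorem 2 and keep the set $\mathcal N$ of nodes that are histories. Deletion preserves supports, so every history reaches a node in $\mathcal N$, whether or not Assumption 1 holds. Each such node is reached by itself.

For every node $q$, compute histories whose vectors form a basis of

$$V_q=\operatorname{span}\{x_h:\eta^*(h)=q\}.$$

To do so, start with the empty history. Extend retained histories by one letter, and retain an extension if it enlarges the span at its node. On termination, the spans are closed under all transitions and hence equal the spaces $V_q$. At most $n|\mathcal N|$ histories are retained, each of length at most $n|\mathcal N|$. All bit lengths are thus polynomial in $|\mathcal N|$ and the input size.

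We next compute partitions $\Pi_j$ of $\mathcal N$ with the invariant

$$h\sim_jh'\iff\eta^*(h)\text{ and }\eta^*(h')\text{ lie in the same block of }\Pi_j.$$

The partition $\Pi_0$ has one block. Given $\Pi_j$, consider for every node $q$, action $a$, and block $C$ the vectors

$$f=r_a\qquad\text{and}\qquad f=\sum_{z:\ \eta(q,az)\in C}M_{az}\mathbf 1.$$

Test whether $xf/x\mathbf 1$ is constant on the basis of $V_q$. By linearity, this holds exactly when the ratio is constant on all histories reaching $q$.

If a test fails, two histories with the same node are not related by $\sim_{j+1}$. By Theorem 2, the quotient is infinite, and we reject. Otherwise, we group the nodes by these constants to obtain $\Pi_{j+1}$, which satisfies the invariant.

Each partition refines the previous one. Unless we reject, they stabilize within $|\mathcal N|$ rounds. Then $\sim_j$ equals $\sim$ on histories, and the blocks and constants describe the finite quotient. The total running time is doubly exponential.

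### C.2 Hardness

**A game on configurations.** The class 2-EXPTIME equals alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). Fix an alternating machine for a complete language that branches binarily, halts on all branches, and uses $2^m$ cells, with $m$ polynomial in the input length. Configurations are words of length $2^m$ over a fixed alphabet $\Gamma=[0:B-1]$, where $0$ is the blank and $B\ge2$.

For $c\in\{0,1\}$, define a relation $\mathcal R_c$. It relates a universal configuration to its $c$-th successor, an existential one to both successors, an accepting one to itself, and a rejecting one to nothing. A fixed deterministic automaton recognizes $\mathcal R_c$ by reading pairs of symbols from right to left.

From a configuration $C$, Refuter picks $c$, and Prover must pick $C'$ with $(C,C')\in\mathcal R_c$. The machine accepts exactly when Prover can continue forever from the initial configuration $C_0$.

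**Registers.** Encode a word by $\operatorname{val}(C)=\sum_jC(j)B^{-j}$. This is injective on words of length $2^m$. The number $\operatorname{val}(C_0)$ has polynomially many bits.

Let $D_1=\{0,1\}^3$. The distribution $\mu$ will describe three independent bits, whose probabilities of being 1 are the registers $\mathit{old}$, $\mathit{copy}$, and $\mathit{new}$. Under $\mu_0$, their values are $\operatorname{val}(C_0)$, $0$, and $0$.

To *write* $u\in\Gamma$ to a register, replace its bit $b$ by a bit that is 1 with probability $(b+u)/B$. This changes the register value $r$ to $(r+u)/B$. Writing a word from right to left into a zero register thus produces its encoding. Writing preserves independence, as does moving $\mathit{new}$ to $\mathit{old}$ while clearing $\mathit{copy}$ and $\mathit{new}$. In comparisons, a register stands for the event that its bit is 1, and the constants 0 and 1 stand for $\emptyset$ and $D_1$.

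**The clock.** Let $D_2=[1:m]\times\{0,1,\dagger\}$. A clock value $\kappa\in\{0,1,\dagger\}^m$ is represented by the uniform distribution $\nu$ on the pairs $(i,\kappa_i)$. Initially, all entries are zero. For $t\in[1:m+1]$, the deterministic update $\mathsf{tick}(t)$ acts as follows.

- At positions $i<t$, it sends $1$ to $0$ and $0$ to $\dagger$.
- At position $i=t$, it sends $0$ to $1$ and $1$ to $\dagger$.
- It leaves everything else, including $\dagger$, unchanged.

The clock is *broken* if it contains $\dagger$, and then it stays broken. An unbroken clock has exactly one tick that does not break it. That tick increments it modulo $2^m$, and has $t=m+1$ exactly when the clock returns to zero. The line

$$\mathsf{broken}=\bigvee_{i=1}^m\mathsf{zero}(\{(i,0),(i,1)\})$$

is true exactly when the clock is broken.

**The program.** The line $\mathsf{round}$ starts the following procedure. Refuter's choices are conjunctions, and Prover's choices are disjunctions.

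1. Refuter chooses $c$. Start the automaton for $\mathcal R_c$.
2. Prover chooses $(u,u')\in\Gamma^2$. Write $u$ to $\mathit{copy}$ and $u'$ to $\mathit{new}$, and pass the pair to the automaton.
3. Refuter chooses $t$. Apply $\mathsf{tick}(t)$, and return to step 2 if $t\le m$.
4. Refuter chooses one of the following:
   - $\mathsf{cmp}(\mathit{old},\mathit{copy};\mathsf{broken})$;
   - $\mathsf{cmp}(0,1;\mathsf{broken})$, available only if the automaton rejects;
   - move $\mathit{new}$ to $\mathit{old}$, clear $\mathit{copy}$ and $\mathit{new}$, and return to step 1.

We keep $c$ and the automaton state in the line number. The program has $O(m)$ lines, so its POMDP has $O(m^2)$ states.

**Lemma 6.** *The position $(\mathsf{round},\mu_0,\nu_0)$ is true exactly when the machine accepts.*

*Proof.* If Refuter breaks the clock, every later comparison is true, and Prover wins. Otherwise, each round executes step 2 exactly $2^m$ times, and Prover writes two words $\widetilde C,C'$. Suppose $\mathit{old}=\operatorname{val}(C)$. A false comparison is available in step 4 exactly when $\widetilde C\ne C$ or $(\widetilde C,C')\notin\mathcal R_c$. The program therefore simulates the game on configurations. ∎

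**Lemma 7.** *The beliefs reachable from $(\mathsf{round}^0,\mu_0,\nu_0)$ and $(\mathsf{round}^1,\mu_0,\nu_0)$ fall into finitely many classes.*

*Proof.* Every path of the POMDP follows a path of the program. While the clock is unbroken, at most $2^m$ symbols are written to a register between resets. All register values are then multiples of $B^{-2^m}$ in $[0,1]$, which leaves finitely many beliefs.

For a broken clock $\nu$, we show that $(p,\mu,\nu)\sim_j(p,\mu',\nu)$ for all $p,\mu,\mu'$, by induction on $j$. Rewards do not depend on $\mu$. If $p$ is not a comparison state, the observation is fair. Successors under the same observation then have the same control state and the same broken clock, so induction applies. If $p$ is a comparison state, all successors are among $(\mathsf{broken}^z,\mu_0,\nu)$ for $z\in\{0,1\}$. These two beliefs are bisimilar by Lemma 2.

With a broken clock, the class thus depends only on $p$ and $\nu$, which range over finite sets. ∎

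**From acceptance to finiteness.** Add lines for

$$\mathsf{start}=(\text{write }1\text{ to }\mathit{copy};\ \mathsf{start})\ \wedge\ \mathsf{cmp}(\mathit{copy},0;\mathsf{round}),$$

and take $(\mathsf{start}^0,\mu_0,\nu_0)$ as the initial belief. Put $b^z=(\mathsf{round}^z,\mu_0,\nu_0)$. By Lemmas 2 and 6, $b^0\sim b^1$ exactly when the machine accepts.

Suppose it rejects. After $j$ iterations of the new loop, side 0 of the new comparison enters the class of $b^1$ with probability $(1-B^{-j})/(B-1)$. These probabilities are distinct, so there are infinitely many classes.

Suppose it accepts. All successors of the new comparison are then bisimilar. The induction in Lemma 7 shows that, at each new control state, the class does not depend on $\mu$. The clock there is always $\nu_0$. Together with Lemma 7, this gives finitely many classes.

The construction takes polynomial time, which proves Theorem 3. ∎

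### C.3 The Size Bound

For any $m\ge1$, apply the construction to a fixed machine that accepts immediately. The POMDP has $O(m^2)$ states and a finite quotient.

For every word $\widetilde C\in\Gamma^{2^m}$, some history writes $\widetilde C$ in the first round, keeps the clock unbroken, and reaches side 1 of $\mathsf{cmp}(\mathit{old},\mathit{copy};\mathsf{broken})$. With an unbroken clock, the beliefs at $\mathsf{broken}^0$ and $\mathsf{broken}^1$ are not bisimilar. This history therefore enters the class of the latter with probability exactly $\operatorname{val}(\widetilde C)$.

Distinct words give distinct classes, so there are at least $B^{2^m}\ge2^{2^m}$ classes. There are fewer than $2^{k+1}$ histories of length at most $k$. Hence $k\ge2^m$, which proves Theorem 4. ∎
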